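# THE PRICE OF CLUSTER RECOVERY IN BANDITS WITHOUT FEATURE DIVERSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online clustering of bandits has two goals: collecting reward and identifying which users are alike. We determine the worst-case trade-off between them up to logarithmic factors, for linear rewards with bounded features and parameters, sub-Gaussian noise, and IID user arrivals. Let $n\ge1$ be the expected number of visits of the rarest user, and let $r$ be the regret budget per user, clipped to $[1,n]$. With a fixed action set, the smallest squared cluster gap that can be resolved is $1/r$. With $K\ge2$ actions per round, drawn IID from an arbitrary unknown distribution on the unit ball of $\mathbb R^d$, it is
$$(r/n)^{1/K}\min\{\sqrt d/r,\ r^{-2/3}\}.$$
The lower bounds hold for every learner. The upper bounds are attained by `SIFT`, which runs on top of any learner, multiplies its expected regret by a constant, and adds the budget. A further $\widetilde{\mathcal O}(\sqrt{dT})$ is added over $T$ rounds if the actions are IID and the learner does not maximize a score. With the other parameters fixed and regret $\widetilde{\mathcal O}(\sqrt T)$, the optimal time to recover clusters with gap $\Delta$ is therefore $\widetilde\Theta(\Delta^{-4})$ for fixed actions and $\widetilde\Theta(\Delta^{-4K/(K+1)})$ for IID actions.

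## 1 INTRODUCTION

In online clustering of bandits (Gentile et al., 2014), a learner serves $N$ users who fall into $C$ unknown groups. Most analyses assume feature diversity, meaning a lower bound on the smallest eigenvalue of the features' second-moment matrix. Anonymous (2027) removes this assumption by working with *observable clusters*, whose members agree on the mean reward of every action that can be offered. The gap $\Delta$ is then a root-mean-square difference in rewards.

That paper's algorithm, `TRIBE`, covers both fixed and IID action sets. Let $\pi_{\min}$ be the smallest arrival probability. For $p\in(1/2,1)$, `TRIBE` recovers the clusters by round $\widetilde{\mathcal O}(\tau_0)$ and has regret
$$\widetilde{\mathcal O}\big(d\sqrt{CT}+(Nd)^pT^{1-p}+\tau_0\big),\qquad \tau_0:=Nd\,(N\pi_{\min}\Delta^2)^{-1/(1-p)}.\tag{1}$$
Less exploration delays recovery, and the exponent of $1/\Delta$ always exceeds four. No lower bound accompanies these results. This raises our question: *for a given amount of regret, how soon can any learner recover the observable clusters?*

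Although Eq. (1) is the same in the two models, the answers differ. Our contributions are as follows.

- **Lower bounds.** For every budget, we bound the gap that any learner can resolve, already under Gaussian noise. The exponent in $\tau_0$ is optimal for fixed actions at exploration regret $T^{1-p}$ (see Theorem 1).
- **A matching algorithm.** `SIFT` matches the lower bounds in all parameters, up to logarithms. It knows neither the gap, the number of clusters, the arrival probabilities, nor the feature distribution (see Theorem 2).
- **Faster recovery and smaller regret.** A phased version keeps the leading term of Eq. (1), in expectation, and reduces the other two terms (see Theorem 3).

Under uniform arrivals and up to logarithms, the guarantees compare as follows.

| | Exploration regret | Recovery time |
|---|---|---|
| `TRIBE`, both models | $(Nd)^pT^{1-p}$ | $Nd\,\Delta^{-2/(1-p)}$ |
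| `SIFT`, fixed actions | $N^pT^{1-p}$ | $N\Delta^{-2/(1-p)}$ |
| `SIFT`, $K$ IID actions | $(N\sqrt d)^pT^{1-p}$ | $N\sqrt d\,\Delta^{-2/(1-p+p/K)}$ |

The dependence on $K$ arises because a set of arms of probability $q$ fills the whole action set with probability $q^K$. Sets with $q>(r/n)^{1/K}$ therefore receive more than $r$ pulls per user for free, and the budget is needed only on a set of smaller mass.

The difficulty lies in using these free observations. They are biased by a selection rule that differs between users, and the underlying distribution is unknown. Comparing regression confidence sets tolerates this bias but costs $d$ in place of $\sqrt d$. We instead stratify the arms so that, within each cell, the retained features of two users have exactly the same law.

## 2 RELATED WORK

**Clustering of bandits.** Gentile et al. (2014) and Wang et al. (2023) extract information from adaptively chosen arms by considering the least informative of the $K$ candidates. The $q^K$ observation comes from this argument, which they use under feature diversity and variance conditions. Li et al. (2025) remove the variance conditions through forced uniform exploration, which `TRIBE` inherits in the IID model. Lee et al. (2023) and Lu & Zhang (2026) study regret in finite reward tables without requiring exact recovery.

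**Regret versus inference.** Simchi-Levi & Wang (2023) show that squared estimation error trades inversely with regret for fixed arms. Ma et al. (2026) develop a general theory for confidence intervals. Our fixed-action lower bound uses the same change of measure. Covariate diversity can make exploration free (Bastani et al., 2021). Our IID bounds quantify the benefit of independence alone.

**Testing.** Graf et al. (2025) cluster two groups by subsampling features at several scales, and our fixed-action procedure is a non-adaptive version of that idea. The detection rate $\sqrt d/m$ from $m$ regression samples is classical (Ingster et al., 2010). Our statistic follows regularized two-sample tests (Hagrass et al., 2024). Lemma 1 adapts the reduction to linear greedy rules of Hanna et al. (2023). Our main additions are the IID trade-off, its lower bound against adaptive sampling, and the stratified design that attains it.

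## 3 PRELIMINARIES

### 3.1 Notation

We write $[m]:=\{1,\dots,m\}$ and $\|v\|_S^2:=v^\top Sv$, and $e_k$ is the $k$-th standard basis vector. The letter $c$ denotes an absolute constant that may change between occurrences. The notations $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide polylogarithmic factors. Set
$$\Lambda:=\lceil100\log(NdT)\rceil,\qquad \psi(m):=\min\{1,\ m^{-2/3},\ \sqrt d/m\},\qquad\psi(0):=1.$$
The function $\psi$ is nonincreasing, and $\psi(m)\ge\min\{1,1/m\}$. For $a\ge1$,
$$\psi(m/a)\le a\,\psi(m)\quad(m\ge0),\qquad\quad \psi(am)\le a^{-2/3}\psi(m)\quad(m\ge1).\tag{2}$$

### 3.2 Problem Formulation

Let $N,d\ge2$ and $T\ge4$. In round $t$, a user $u_t\sim\pi$ arrives and an arm set $\mathcal A_t$ is offered. They are drawn independently of each other and of the past. The learner picks $x_t\in\mathcal A_t$ and observes $y_t=x_t^\top\theta_{u_t}+\epsilon_t$.

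**Assumption 1 (Noise).** *Given everything drawn before $y_t$, the noise $\epsilon_t$ is centered and 1-sub-Gaussian.*

**Assumption 2 (Norms).** *All arms and all $\theta_i$ lie in the unit ball of $\mathbb R^d$.*

Both assumptions hold throughout. We consider the two models of Anonymous (2027).

- **Fixed model.** The set $\mathcal A_t=\mathcal A$ is finite and known, $\mathcal B\subseteq\mathcal A$ is a given basis of its span, and $\Sigma:=|\mathcal B|^{-1}\sum_{x\in\mathcal B}xx^\top$.
- **IID model.** The set $\mathcal A_t=(x_{t,1},\dots,x_{t,K})$ consists of $K\ge2$ independent draws from an unknown law $\mathcal P$, and $\Sigma:=\mathbb E_{\mathcal P}[xx^\top]$.

**Definition 1 (Observable clusters and gap).** Users $i,j$ belong to the same cluster if $\|\theta_i-\theta_j\|_\Sigma=0$. The number of clusters is $C$. The gap $\Delta$ is the smallest nonzero such distance, with $\Delta=\infty$ when $C=1$.

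We write $\mathrm{Reg}(T):=\mathbb E\sum_{t\le T}\max_{x\in\mathcal A_t}(x-x_t)^\top\theta_{u_t}$. A round contributes at most 2. After round $T$, the learner outputs a partition of the users.

**Definition 2 (Resolution).** For a budget $R\ge0$ and $n:=\pi_{\min}T\ge1$, let
$$r:=\min\{n,\max\{1,R/N\}\},\qquad \Gamma:=\begin{cases}1/r&\text{in the fixed model},\\ (r/n)^{1/K}\psi(r)&\text{in the IID model}.\end{cases}$$

A *score learner* chooses a function $g_i:\mathbb R^d\to\mathbb R$ for each user before each round. It plays a maximizer of $g_{u_t}$, breaking ties uniformly. OFUL (Abbasi-Yadkori et al., 2011) is a score learner.

## 4 ALGORITHM

`SIFT` (Stratified Identification from Free Trials) takes a base learner $\mathcal L$, a horizon $T$, and a budget $R$. It deletes edges from the complete graph on the users and outputs the connected components. Let $L:=\lfloor T/4\rfloor$. We describe the IID model first.

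**Stage 1: freezing the learner.** Run $\mathcal L$ for $L$ rounds and choose one of these rounds uniformly. Let $\phi$ be the rule, mapping a user and an arm set to an arm, that $\mathcal L$ held at the start of that round. On a fresh round, $\phi$ has expected regret $\mathrm{Reg}_{\mathcal L}(L)/L$. If $T<16\Lambda$, follow $\phi$ to the end and delete no edge.

**Stage 2: obtaining scores.** Follow $\phi$ for $L$ rounds. If $\mathcal L$ is a score learner, let $g_1,\dots,g_N$ be the scores of $\phi$. Otherwise, use the following lemma.

**Lemma 1 (Conversion to scores).** *From $\phi$ and $L$ fresh arm sets, one can construct random linear scores $g_1,\dots,g_N$ whose expected regret on a fresh round exceeds that of $\phi$ by at most $\sqrt{8d\log(LK^2)/L}$.*

From now on, each offered arm receives an independent tag $\xi\sim\mathrm{Unif}[0,1]$. Its score for user $i$ is the pair $(g_i(x),\xi)$, ordered lexicographically. The *default action* is the arm with the highest score for the served user. The *rival score* $M_{i,t}$ is the highest score for user $i$ among arms $2,\dots,K$. It is defined whether or not $i$ is served.

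**Stage 3: stratification.** Take the default action for $L$ rounds. Let $H$ be the largest integer with $L2^{-H}\ge\Lambda$, so that $H+1\le\Lambda$. For $h\in[H]$, let $\zeta_{i,h}$ be the $\lceil L2^{-h}\rceil$-th smallest of the $L$ values $M_{i,t}$ in this stage. Put $\zeta_{i,0}:=+\infty$ and $\zeta_{i,H+1}:=-\infty$.

For $0\le h\le H$, the *stratum* $S_{i,h}$ consists of the tagged arms whose score for $i$ lies in $(\zeta_{i,h+1},\zeta_{i,h}]$. The *cells* of a pair $(i,j)$ are the sets $D=S_{i,h}\cap S_{j,h'}$. Let $L_D$ count the rounds of this stage whose first arm lies in $D$. Let $\widehat\Sigma_D$ be the average of $x_{t,1}x_{t,1}^\top$ over those rounds.

**Stage 4: free and forced observations.** Run $\Lambda$ blocks of $L':=\lfloor L/\Lambda\rfloor$ rounds, with quota $Q:=\lfloor R/(2N\Lambda^2)\rfloor$. A round is an *$(i,h)$-visit* if $u_t=i$ and its first arm lies in $S_{i,h}$. The visit is *recorded* if at least one of the following holds:

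1. *(Free)* $M_{i,t}\le\zeta_{i,h+1}$.
2. *(Forced)* It is among the first $Q$ $(i,h)$-visits of its block.

Play the first arm in recorded rounds. Take the default action in all other remaining rounds. In a free round the first arm is already the default, so the default is overridden at most $N\Lambda(H+1)Q\le R/2$ times.

**Cellwise separation.** Fix a pair $(i,j)$, a cell $D$, and a block. Let $m$ be the largest integer such that both users have at least $2m$ recorded observations in $D$ during the block. The block votes "same" if $m=0$ or $L_D=0$.

Otherwise, split the first $2m$ observations of each user into two halves. For $b\in\{1,2\}$, let $a_b$ be the average of $yx$ over half $b$ of user $i$, minus the corresponding average for user $j$. The block votes "different" exactly when
$$Z:=a_1^\top(\widehat\Sigma_D+\lambda I)^{-1}a_2>30\,\psi(m),\qquad\lambda:=\psi(m)+\Lambda/L_D.\tag{3}$$
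The edge $(i,j)$ is deleted if, in some cell, more than half of the blocks vote "different".

**Lemma 2 (Separation test).** *Let $(x_l,y_l)_{l\le4m}$ be adapted to a filtration $(\mathcal H_l)$, with the user and half of each index fixed in advance. Suppose that $\mathbb E[x_lx_l^\top\mid\mathcal H_{l-1}]=\Sigma_D$, and that the noise has mean zero and variance at most one given $(\mathcal H_{l-1},x_l)$. Let $\Sigma_D$, $\widehat\Sigma_D$ and $\lambda\ge\psi(m)$ be deterministic, with*
$$\tfrac12(\Sigma_D+\lambda I)\preceq\widehat\Sigma_D+\lambda I\preceq\tfrac32(\Sigma_D+\lambda I).\tag{4}$$
*Then $\mathbb P(Z>30\psi(m))$ is at most $0.1$ if $\|\theta_i-\theta_j\|_{\Sigma_D}=0$, and at least $0.9$ if $\|\theta_i-\theta_j\|^2_{\Sigma_D}\ge3004\lambda$.*

**Fixed action sets.** Obtain $\phi$ from the first $L$ rounds as above. Then draw $z_1,z_2,\dots$ independently and uniformly from $\mathcal B$. List the pairs $(k,l)$ of positive integers by increasing product $kl$, where item $(k,l)$ stands for the $l$-th pull of $z_k$. Each user follows this common list during its next $\lfloor R/(2N)\rfloor$ visits and follows $\phi$ afterwards. Delete $(i,j)$ if, for some item $(k,l)$ completed by both users, their average rewards over items $(k,1),\dots,(k,l)$ differ by more than $2\sqrt{\Lambda/l}$.

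## 5 MAIN RESULTS

All proofs appear in Appendix A.

### 5.1 Recovery Analysis

**Theorem 1 (Lower bound).** *Fix a model, $N$, $d$, $T$, $R\ge0$, $\pi_{\min}\in[1/T,1/N]$, and, in the IID model, $K$. There is a one-cluster instance with $\mathcal N(0,1)$ noise and the following property.*

*Suppose a learner has regret at most $R$ on this instance and outputs one cluster with probability at least $0.9$. Then it outputs one cluster with probability at least $1/2$ on some two-cluster instance with the same arrivals and arms, for which*
$$\Delta^2\ge\frac{\Gamma}{200}\quad\text{(fixed model)},\qquad\Delta^2\ge\frac{10^{-6}\,\Gamma}{\sqrt{\log(2KT)}}\quad\text{(IID model)}.$$

The hard distribution $\mathcal P$ depends on $T$ and $R$. The theorem thus constrains guarantees that, like Eq. (1), hold uniformly over feature distributions.

**Theorem 2 (Guarantee of `SIFT`).** *For every instance, base learner $\mathcal L$, and budget $R\ge0$, the following hold.*

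*(i) **(Regret)** In the fixed model, and for score learners in the IID model,*
$$\mathrm{Reg}(T)\le7\,\mathrm{Reg}_{\mathcal L}(\lfloor T/4\rfloor)+R.$$
*For other learners in the IID model, the bound increases by $c\sqrt{dT\log(KT)}$.*

*(ii) **(Recovery)** If $n\ge1$, then with probability at least $1-1/T$, no within-cluster edge is deleted and every surviving edge satisfies*
$$\|\theta_i-\theta_j\|_\Sigma^2\le c\Lambda^5\Gamma.$$
*On this event, the output is the observable partition whenever $\Delta^2>c\Lambda^5\Gamma$.*

The two theorems match for every $R\ge0$. On the one-cluster instance of Theorem 1, the score $g_i(x)=e_1^\top x$ has zero regret. Any procedure satisfying (i) therefore has regret at most $R$ there, and cannot improve (ii) beyond logarithms. For budgets above the OFUL rate, the same conclusion holds for total worst-case regret.

**Corollary 1 (Minimax resolution).** *Let $T\ge10$, $n\ge1$, and $R\ge cd\sqrt T\log(NT)$. Consider all instances of one model with given $N,d,\pi_{\min}$, and given $K$ in the IID model. Let $\Delta_\star$ be the infimum of the values $\Delta_0$ for which some learner has regret at most $R$ whenever $C=1$, and recovers the partition with probability at least $0.9$ whenever $\Delta\ge\Delta_0$. Then $\Delta_\star^2=\widetilde\Theta(\Gamma)$.*

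To read off recovery times, put
$$(\gamma,\kappa):=(0,1)\ \text{ in the fixed model},\qquad(\gamma,\kappa):=(1/K,\sqrt d)\ \text{ in the IID model}.$$
Fix $N,d,K,\pi_{\min}$ and let $R=\widetilde\Theta(T^\alpha)$ with $\alpha\in(0,1]$. Then $\Gamma=\widetilde\Theta(T^{-\alpha-(1-\alpha)\gamma})$, so the optimal recovery time is
$$\widetilde\Theta\big(\Delta^{-2/(\alpha+(1-\alpha)\gamma)}\big).\tag{5}$$
At $\alpha=1/2$, the exponent is $4$ for fixed actions and $4K/(K+1)$ for IID actions.

The IID model permits recovery even at $R=0$, where no pull is forced and $\Gamma=n^{-1/K}$. For $K=2$, `SIFT` then needs $\widetilde{\mathcal O}(\pi_{\min}^{-1}\Delta^{-4})$ rounds. Up to logarithms, this improves on $\tau_0$ for every $p\in(1/2,1)$.

### 5.2 Regret Analysis

Phased `SIFT` uses phases $s=2,3,\dots$ of length $T_s:=2^s$, with budgets $R_s:=(N\kappa)^pT_s^{1-p}$. Its base learner in each phase runs a fresh OFUL on each group output by the previous phase. The first phase uses a single group.

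**Theorem 3 (Regret of phased `SIFT`).** *Fix $p\in[1/2,1)$, and let*
$$\tau:=\frac{\kappa}{\pi_{\min}\Delta^2}+N\kappa\big((N\pi_{\min})^\gamma\Delta^2\big)^{-1/(1-p+p\gamma)},$$
*so that $\tau=0$ when $C=1$. There is $\tau'=\widetilde{\mathcal O}(\tau)$ such that every phase with $T_s\ge\tau'$ outputs the observable partition with probability at least $1-1/T_s$. Moreover,*
$$\mathrm{Reg}(T)=\widetilde{\mathcal O}\big(d\sqrt{CT}+(N\kappa)^pT^{1-p}+\tau\big).$$
*The hidden factors depend on $p$.*

Each term is at most its counterpart in Eq. (1), up to logarithms. Our bound is in expectation, whereas Eq. (1) holds with high probability. By Eq. (5), the exponent of $\Delta$ in $\tau$ is optimal as a recovery time at this exploration budget. We do not claim that $\tau$ is necessary as a regret term, since a learner can collect reward before it identifies the partition.

## 6 CONCLUSION

We determined, up to logarithms, the worst-case resolution at which observable clusters can be recovered within a regret budget. With fixed actions, `TRIBE`'s recovery exponent is optimal and its factor $d$ can be removed. With $K$ IID actions, the exponent improves for every finite $K$, and the dimension costs at most $\sqrt d$. We have not optimized logarithmic factors or running time.

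## A MISSING PROOFS

We use four standard facts.

**(F1)** A binomial variable with mean $\mu$ is at least $2\mu$ with probability at most $e^{-\mu/3}$. It is at most $\mu/2$ with probability at most $\min\{e^{-\mu/8},4/\mu\}$.

**(F2)** Let $X_k$ be independent, centered, symmetric $d\times d$ matrices with $\|X_k\|\le b$ and $\|\sum_k\mathbb EX_k^2\|\le V$. Then $\mathbb P(\|\sum_kX_k\|\ge a)\le2d\exp(-a^2/(2V+2ab/3))$ (Tropp, 2012, Theorem 1.4).

**(F3)** Suppose a class of $[-1,1]$-valued functions has at most $J$ restrictions to any $L$ points. On $L$ IID points, the expected supremum of the empirical mean minus the true mean is at most $\sqrt{8\log J/L}$ (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.8).

**(F4)** On a single linear model satisfying Assumptions 1 and 2, with probability at least $1-1/(NT)$, OFUL has regret at most $cd\sqrt m\log(NT)$ after every $m\le T$ rounds (Abbasi-Yadkori et al., 2011, Theorem 3).

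### A.1 Proof of Lemma 1

Let $\Pi:=L^{-1}\sum_{t\le L}\mathrm{conv}(\mathcal A_t)$, a polytope. For user $i$, apply $\phi$ to all $L$ arm sets, and let $\bar x_i\in\Pi$ be the average selected arm. Write $\bar x_i$ as a convex combination of vertices of $\Pi$, and draw a vertex with these weights. Choose $w_i$ so that this vertex uniquely maximizes $w_i^\top x$ on $\Pi$, and set $g_i(x):=w_i^\top x$.

Let $\chi_w(\mathcal A)$ be the average of the arms in $\mathcal A$ that maximize $w^\top x$. The point $L^{-1}\sum_t\chi_{w_i}(\mathcal A_t)$ maximizes $w_i^\top x$ on $\Pi$, so it equals the drawn vertex. Hence
$$\mathbb E\Big[L^{-1}\sum_t\theta_i^\top\chi_{w_i}(\mathcal A_t)\Big]=\mathbb E[\theta_i^\top\bar x_i],$$
which is the expected reward of $\phi$ for user $i$.

The sequence $(\chi_w(\mathcal A_t))_t$ is determined by the signs, in $\{-,0,+\}$, of $m=L\binom K2$ linear forms in $w$. The maximal number $f(m,d)$ of such sign patterns satisfies $f(m,d)\le f(m-1,d)+2f(m-1,d-1)$. It is therefore at most $(2m+1)^d\le(LK^2)^d$. Apply (F3) to the functions $\theta_i^\top\chi_w$ and average over $i\sim\pi$. ∎

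### A.2 Proof of Lemma 2

Write $S:=\Sigma_D$, $W:=(\widehat\Sigma_D+\lambda I)^{-1}$, $v:=\theta_i-\theta_j$, $\psi:=\psi(m)$, and $\rho:=\|Sv\|_W^2$. By Eq. (4),
$$\tfrac23(S+\lambda I)^{-1}\preceq W\preceq2(S+\lambda I)^{-1},\qquad\text{and hence}\qquad WSW\preceq2W.$$
The eigenvalues $\sigma_k$ of $S$ sum to at most one. Using $\sigma^2/(\sigma+\lambda)\ge\sigma-\lambda$ and $\|v\|\le2$, we obtain
$$\rho\ge\tfrac23\big(\|v\|_S^2-4\lambda\big).\tag{6}$$
We also have
$$\mathrm{tr}\big((WS)^2\big)\le4\sum_k\frac{\sigma_k^2}{(\sigma_k+\lambda)^2}\le4\min\{d,1/\lambda\}\le4m^2\psi^2.\tag{7}$$
For the last step, either $\psi=\sqrt d/m$, or $\psi=m^{-2/3}$ and $1/\lambda\le m^{2/3}=m^2\psi^2$.

Let $\eta_l:=(y_lx_l-S\theta_i)/m$ for observations of user $i$, and $\eta_l:=-(y_lx_l-S\theta_j)/m$ for those of user $j$. These are martingale differences. Since $\mathbb E[y_l^2\mid\mathcal H_{l-1},x_l]\le2$, they satisfy $\mathbb E[\eta_l\eta_l^\top\mid\mathcal H_{l-1}]\preceq2S/m^2$. Let $\alpha_b$ be their sum over half $b$. Then $a_b=Sv+\alpha_b$, so
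$$Z-\rho=(Sv)^\top W(\alpha_1+\alpha_2)+\alpha_1^\top W\alpha_2.$$

The first term has second moment at most $(8/m)\|Sv\|^2_{WSW}\le16\rho/m\le16\rho\psi$.

The second term equals $\sum_l\eta_l^\top W\beta_l$, where $\beta_l$ sums the earlier $\eta_{l'}$ from the half not containing $l$. This sum and each $\beta_l$ are sums of martingale differences. There are $4m^2$ pairs of indices from different halves. Applying orthogonality twice, and then Eq. (7), gives
$$\mathbb E(\alpha_1^\top W\alpha_2)^2\le4m^2\,(2/m^2)^2\,\mathrm{tr}\big((WS)^2\big)\le64\psi^2.$$

If $\|v\|_S=0$, then $Sv=0$ and $\mathbb P(Z>30\psi)\le64/900<0.1$. If $\|v\|_S^2\ge3004\lambda$, then Eq. (6) gives $\rho\ge2000\psi$, and
$$\mathbb P(Z\le30\psi)\le\mathbb P(|Z-\rho|\ge\rho/2)\le\frac{4(32\rho\psi+128\psi^2)}{\rho^2}<0.1.\qquad∎$$

### A.3 Proof of Theorem 1

Users $1,\dots,N-1$ arrive with probability $\pi_{\min}$ each, and user $N$ takes the remaining mass. In the one-cluster instance, with law $\mathbb P_0$, every parameter is $e_1/2$. Every arm will be either $e_1$ or orthogonal to $e_1$. We call the latter arms *poor*. Let $X_i$ count the poor pulls of user $i$.

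A poor pull made while $e_1$ is available costs $1/2$. Some user $i<N$ therefore makes at most $2R/(N-1)\le4R/N$ such pulls in expectation. Fix this user. Note that $\mathbb E_0X_i\le n$, and that either $r=n$ or $r\ge R/N$.

**Fixed model.** Take the linearly independent arms $e_1$, $e_2/\sqrt2$, and $(e_2+e_k)/\sqrt2$ for $3\le k\le d$. Then $\mathcal B=\mathcal A$ and $\mathbb E_0X_i\le4r$.

Add $\sqrt2\sigma e_2$ to $\theta_i$, with $\sigma^2:=1/(100r)$. This raises the mean of every poor arm by $\sigma$, so $\Delta^2=\sigma^2(d-1)/d\ge1/(200r)$. The KL divergence from $\mathbb P_0$ to the new law is $\sigma^2\mathbb E_0X_i/2\le0.02$. By Pinsker's inequality, the learner still outputs one cluster with probability at least $0.8$.

**IID model: construction.** Set
$$q:=(r/n)^{1/K},\quad d_0:=\min\{d-1,\lfloor r^{2/3}\rfloor\},\quad\ell:=\log(2KT),\quad\sigma^2:=\frac{\sqrt{d_0}}{1000\,r\sqrt\ell}.$$
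An arm equals $e_1$ with probability $1-q$. Otherwise, coordinates $2,\dots,d_0+1$ are independent uniform signs divided by $\sqrt{d_0}$, and the other coordinates vanish.

User $i$ is offered only poor arms in $nq^K=r$ rounds on average, so $\mathbb E_0X_i\le5r$. Put $b:=\lceil50r\rceil\le51r$. Let $E$ be the event that $X_i\le b$ and the output has one cluster. Markov's inequality gives $\mathbb P_0(E)\ge0.8$.

Let $\mathbb P_v$ be the law when $\theta_i=e_1/2+v$. Draw $v$ from $\mathcal N(0,\sigma^2I_{d_0})$ on coordinates $2,\dots,d_0+1$. Let $\overline{\mathbb P}$ be the resulting mixture, modified so that the poor pulls of user $i$ after the first $b$ have mean zero. The modification does not affect $E$, so $\overline{\mathbb P}(E)=\mathbb E_v\mathbb P_v(E)$.

**IID model: information bound.** All expectations in this step are under $\overline{\mathbb P}$. Only the first $b$ poor pulls of user $i$ change the posterior of $v$. After $l$ of them, the posterior is Gaussian with some mean $\mu_l$ and covariance $V_l\preceq\sigma^2I$. If the $l$-th pull never occurs, set $\mu_l:=\mu_{l-1}$.

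When arm $x$ is pulled, the martingale increment $\mu_l-\mu_{l-1}$ has conditional second moment
$$\frac{\|V_{l-1}x\|^2}{1+x^\top V_{l-1}x}\le\sigma^4.$$
Hence $\mathbb E\|\mu_l\|^2\le b\sigma^4$ for all $l\le b$.

The $l$-th pull is chosen among at most $KT$ arms offered after pull $l-1$. These arms are independent of the history through that pull. Given that history, each inner product $x^\top\mu_{l-1}$ is sub-Gaussian with variance proxy $\varsigma^2:=\|\mu_{l-1}\|^2/d_0$. When $\varsigma>0$, this gives $\mathbb E\exp((x^\top\mu_{l-1})^2/(4\varsigma^2))\le\sqrt2$. By Jensen's inequality, the largest squared inner product has conditional mean at most $4\ell\varsigma^2$, which is also true when $\varsigma=0$.

Given the past, the reward of this pull is $\mathcal N(x^\top\mu_{l-1},1+u)$ with $0\le u\le\sigma^2$. Its divergence from $\mathcal N(0,1)$ is at most $(x^\top\mu_{l-1})^2/2+\sigma^4/4$. The chain rule and $d_0\le b$ yield
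$$\mathrm{KL}(\overline{\mathbb P}\,\|\,\mathbb P_0)\le b\Big(\frac{2\ell b\sigma^4}{d_0}+\frac{\sigma^4}4\Big)\le\frac{3\ell b^2\sigma^4}{d_0}\le\frac{3\cdot51^2}{10^6}<0.02.$$
Pinsker's inequality gives $\mathbb E_v\mathbb P_v(E)\ge0.7$.

**IID model: choice of alternative.** By Markov's inequality, $\|v\|^2>10d_0\sigma^2$ has probability at most $0.1$. By the chi-square Chernoff bound, $\|v\|^2<d_0\sigma^2/300$ has probability at most $(e/300)^{d_0/2}<0.1$. Some $v$ between these limits therefore has $\mathbb P_v(E)\ge1/2$.

Since $d_0^{3/2}\le r$, this $v$ satisfies $\|v\|^2\le0.01$, so Assumption 2 holds. Finally, $\sqrt{d_0}/r\ge\psi(r)/\sqrt2$, and
$$\Delta^2=\frac{q\|v\|^2}{d_0}\ge\frac{q\sigma^2}{300}\ge\frac{10^{-6}\,\Gamma}{\sqrt\ell}.\qquad∎$$

*Remark.* The exponents do not rely on a singleton cluster. One can perturb half of the users by the same vector and count all their poor pulls. The proof then applies with $n$ replaced by $T$ and $R/N$ replaced by $R$, which leaves Eq. (5) unchanged.

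### A.4 Proof of Theorem 2

**Regret.** Stage 1 costs $\mathrm{Reg}_{\mathcal L}(L)$. In each later round, $\phi$ or the default action costs $\mathrm{Reg}_{\mathcal L}(L)/L$ in expectation, plus the error of Lemma 1 when that lemma is used. There are at most $R/2$ overrides, each costing at most 2. Since $T/L\le7$, part (i) follows.

For part (ii), we exclude at most $4N^2T^2$ *bad events* in either model. Each has probability at most $2de^{-\Lambda/10}$, so their union has probability at most $1/T$.

We begin with the IID model. If $T<16\Lambda$, then $\Gamma\ge1/n\ge1/(16\Lambda)$ and the claim is trivial. Otherwise,
$$L\ge T/8,\qquad \pi_iL'\ge n':=n/(16\Lambda)\quad\text{for all }i.$$
Given the scores and thresholds, let $q_{i,h}$ and $q_D$ be the probabilities that a fresh tagged arm lies in $S_{i,h}$ and in $D$. Let $\omega_{i,h}$ be the probability that a fresh rival score is at most $\zeta_{i,h}$. The $K-1$ rivals are independent, so
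$$q_{i,h}^{K-1}\le\omega_{i,h}.\tag{8}$$
Cells of mass zero almost surely contain no observations, and we ignore them. For the others, put $\Sigma_D:=\mathbb E[xx^\top\mid D]$.

**Lemma 3 (Calibration).** *Outside the bad events, the following hold for all users and cells.*

*(a) $2^{-h-1}\le\omega_{i,h}\le2^{1-h}$ for $0\le h\le H$.*

*(b) $L_D\ge Lq_D/2$ whenever $Lq_D\ge\Lambda$.*

*(c) If $L_D\ge1$, then Eq. (4) holds for every $\lambda\ge\Lambda/L_D$.*

*Proof.* We have $\omega_{i,0}=1$. The tags make the score distribution atomless. For $h\ge1$, $\omega_{i,h}$ is therefore distributed as the $\lceil L2^{-h}\rceil$-th smallest of $L$ uniform variables. Apply (F1) to the numbers of these variables below $2^{-h-1}$ and below $2^{1-h}$. Each side of (a) fails with probability at most $e^{-\Lambda/6}$.

The thresholds use only arms $2,\dots,K$, so the first arms of Stage 3 are independent of the cells. Thus (b) follows from (F1).

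For (c), condition also on which first arms lie in $D$. These arms $x_k$ are IID from the conditional law on $D$. Put
$$A:=\Sigma_D+(\Lambda/L_D)I,\qquad Y_k:=A^{-1/2}x_kx_k^\top A^{-1/2}/L_D.$$
Then $0\preceq Y_k\preceq I/\Lambda$ and $\sum_k\mathbb EY_k^2\preceq I/\Lambda$. By (F2), $\|\sum_k(Y_k-\mathbb EY_k)\|\le1/2$ except with probability $2de^{-\Lambda/10}$. This is Eq. (4) at $\lambda=\Lambda/L_D$, and increasing $\lambda$ preserves it. ∎

Define the effective number of observations per block in a stratum by
$$\nu_{i,h}:=\max\big\{\min\{Q,\ \pi_iL'q_{i,h}\},\ \ \pi_iL'q_{i,h}\,\omega_{i,h+1}\big\}.$$
For $D=S_{i,h}\cap S_{j,h'}$, put
$$\nu_{i,D}:=\nu_{i,h}\,q_D/q_{i,h},\qquad\nu_{j,D}:=\nu_{j,h'}\,q_D/q_{j,h'},\qquad\nu_D:=\min\{\nu_{i,D},\nu_{j,D}\}.$$

**Lemma 4 (Precision within cells).** *Let $c_1:=18\cdot3004$. Outside the bad events, no within-cluster edge is deleted, and every cell $D$ of a surviving edge $(i,j)$ satisfies $\|\theta_i-\theta_j\|^2_{\Sigma_D}\le c_1\psi(\nu_D)$.*

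*Proof.* Condition on a history through Stage 3 that satisfies Lemma 3. Fix a pair, a cell, and a block, and condition on the history before the block.

*The test applies.* Define the *label* of a round to consist of its user, its tagged arms $2,\dots,K$, and the strata for $i$ and $j$ containing its first arm. The labels of the block determine which rounds of these two users are recorded and which lie in $D$. They therefore determine $m$, $\lambda$, and the halves.

Condition on all these labels. Users and tagged arms are drawn independently of the past. Given the preceding history, a first arm labeled $D$ thus has the conditional law on $D$, for either user. Future labels are independent of everything through the current round, so the noise keeps conditional mean zero and variance at most one. Lemma 2 applies whenever $m,L_D\ge1$.

*Users in the same cluster.* Here $x^\top(\theta_i-\theta_j)=0$ almost surely, so $\|\theta_i-\theta_j\|_{\Sigma_D}=0$. The block votes "different" with probability at most $0.1$.

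*A cell with a large difference.* Suppose $\|\theta_i-\theta_j\|^2_{\Sigma_D}>c_1\psi(\nu_D)$. The left side is at most 4, which forces $\nu_D\ge240$. We bound the probability that the labels give too few observations.

The number of free observations of user $i$ in $D$ is $\mathrm{Bin}(L',\pi_iq_D\omega_{i,h+1})$. The number of $(i,h)$-visits is $V\sim\mathrm{Bin}(L',\pi_iq_{i,h})$. Given $V$, the number of forced observations in $D$ is $\mathrm{Bin}(\min\{Q,V\},q_D/q_{i,h})$. Apply (F1) once to the free count or twice to the forced count, according to which term attains $\nu_{i,h}$. User $i$ then has at least $\nu_{i,D}/4$ recorded observations in $D$, except with probability $12/\nu_{i,D}$. The same holds for $j$. Hence $m\ge\nu_D/16$ with probability at least $0.9$.

Also, $\nu_D\le L'q_D\le Lq_D/\Lambda$, so Lemma 3(b) gives $\Lambda/L_D\le2/\nu_D\le2\psi(\nu_D)$. When $m\ge\nu_D/16$, Eq. (2) therefore gives $\lambda\le18\psi(\nu_D)$. By Lemma 2, the block votes "different" with overall probability at least $0.8$.

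*Majority.* In both cases, each block errs with probability at most $0.2$ given the earlier blocks. By the Azuma–Hoeffding inequality, at least half of the blocks err with probability at most $e^{-0.18\Lambda}$. This is one bad event for each pair and cell. ∎

**Lemma 5 (Contribution of a stratum).** *Under Lemma 3(a), $q_{i,h}\psi(\nu_{i,h})\le16\Lambda^3\Gamma$ for all $i,h$.*

*Proof.* Write $q:=q_{i,h}>0$, $\nu:=\nu_{i,h}$, and $q_\star:=(r/n')^{1/K}$. Then $q_\star\psi(r)=(16\Lambda)^{1/K}\Gamma\le4\sqrt\Lambda\,\Gamma$.

Suppose first that $q\le q_\star$. We use $\nu\ge\min\{Q,n'q\}$. Since $\psi(Q)=\psi(\max\{Q,1\})$ and $\max\{Q,1\}\ge r/(4\Lambda^2)$, Eq. (2) gives
$$q\psi(Q)\le4\Lambda^2q_\star\psi(r)\le16\Lambda^3\Gamma.$$
Eq. (2) and $1/K\le2/3$ also give
$$q\psi(n'q)\le\psi(n')\le16\Lambda\psi(n)\le16\Lambda(r/n)^{2/3}\psi(r)\le16\Lambda\Gamma.$$

Suppose next that $q>q_\star$. Then $h<H$, because Eq. (8), the choice of $H$, and $n\le T/2$ imply
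$$q_{i,H}^K\le2^{1-H}<4\Lambda/L\le16\Lambda/n\le q_\star^K.$$
Hence $\omega_{i,h+1}\ge\omega_{i,h}/8\ge q^{K-1}/8$, and $\nu\ge n'q^K/8=r(q/q_\star)^K/8$. Since $2K/3\ge1$, Eq. (2) yields
$$q\psi(\nu)\le8q\,(q_\star/q)^{2K/3}\psi(r)\le8q_\star\psi(r)\le16\Lambda^3\Gamma.\qquad∎$$

**Recovery in the IID model.** By Eq. (2), $q_D\psi(\nu_{i,D})\le q_{i,h}\psi(\nu_{i,h})$, and likewise for $j$. A pair has at most $\Lambda^2$ cells. For every surviving edge, Lemmas 4 and 5 give
$$\|\theta_i-\theta_j\|_\Sigma^2=\sum_Dq_D\|\theta_i-\theta_j\|^2_{\Sigma_D}\le c_1\sum_Dq_D\psi(\nu_D)\le16c_1\Lambda^5\Gamma.$$

**Recovery in the fixed model.** Only items with $k,l\le T$ can be reached. For each user and item $(k,l)$, the noise on items $(k,1),\dots,(k,l)$ is a martingale sum over at most $l$ predictably chosen rounds. Its absolute value exceeds $\sqrt{\Lambda l}$ with probability at most $2e^{-\Lambda/2}$. Outside these bad events, no within-cluster edge is deleted. Moreover, a surviving edge with $v:=\theta_i-\theta_j$ satisfies
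$$(z_k^\top v)^2\le16\Lambda/l\quad\text{for every item }(k,l)\text{ completed by both users}.\tag{9}$$

If $r<\Lambda^2$, the precision claim is trivial. Otherwise, by (F1), each user visits at least $n/4$ times after round $L$, outside one bad event per user. Each user thus completes at least $r/4$ items.

Put $m:=\lfloor r/(4\Lambda)\rfloor\ge r/(8\Lambda)$ and $\eta:=32\Lambda/m$. There are at most $m(1+\log m)\le r/4$ items with $kl\le m$, so all of them are completed. Taking $l=\lfloor m/k\rfloor$ in Eq. (9) gives $(z_k^\top v)^2\le\eta k$ for every $k\le m$.

Let $Y:=(z^\top v)^2$ for $z$ uniform on $\mathcal B$. If $\mathbb P(Y>\eta k)>\Lambda/k$ for some $k\le m$, then one of $z_1,\dots,z_k$ violates the preceding bound, except with probability $e^{-\Lambda}$. Exclude this bad event for each pair and each such $k$. Every surviving edge then has $\mathbb P(Y>\eta k)\le\Lambda/k$ for all $k\le m$. Since $Y\le4\le\eta m$,
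$$\|v\|_\Sigma^2=\mathbb EY\le\eta\Big(1+\sum_{k\le m}\frac\Lambda k\Big)\le2\eta\Lambda^2\le\frac{512\Lambda^4}r.\qquad∎$$

### A.5 Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* The lower bound is Theorem 1. For the upper bound, run `SIFT` with budget $R/2$ on a single OFUL shared by all users. When $C=1$, (F4) and Theorem 2(i) bound the regret by $R$. Halving the budget increases $\Gamma$ by at most a factor of two, so Theorem 2(ii) gives the claim. ∎

*Proof of Theorem 3.* Suppose $C\ge2$. In both models, $\Gamma\le\kappa/(n^\gamma r^{1-\gamma})$ and $r\ge\min\{n,R/N\}$. Consider a phase with $T_s\ge4\tau$. Since $\Delta\le2$, it has $n\ge1$. Substituting $R_s$ gives
$$\Gamma\le\max\Big\{\frac\kappa{\pi_{\min}T_s},\ (N\pi_{\min})^{-\gamma}\Big(\frac{N\kappa}{T_s}\Big)^{1-p+p\gamma}\Big\}\le\Delta^2\Big(\frac\tau{T_s}\Big)^{1-p}.$$
Theorem 2(ii) gives exact recovery once $(T_s/\tau)^{1-p}>c\log^5(NdT_s)$. This holds for all $T_s\ge\tau'$, for some $\tau'=\widetilde{\mathcal O}(\tau)$. If $C=1$, take $\tau'=0$, since the proof that no within-cluster edge is deleted does not require $n\ge1$.

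The first phase and the phases whose predecessor is shorter than $\tau'$ have total length $\mathcal O(1+\tau')$. In any other phase, the input partition is wrong with probability at most $2/T_s$, which contributes at most 4 to the expected regret.

When the input partition is correct, each group follows one linear model. By (F4) and the Cauchy–Schwarz inequality, the base learner has regret $\widetilde{\mathcal O}(d\sqrt{CT_s})$. It is a score learner, so Theorem 2(i) bounds the phase regret by $\widetilde{\mathcal O}(d\sqrt{CT_s})+R_s$.

Regret is nondecreasing in time, so an unfinished phase costs no more than a complete one. Every phase that starts has $T_s\le T+4$. Summing the geometric series completes the proof. ∎
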